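# List-FuSSO: Selecting Functional Covariates from One Evaluation Each

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the FuSSO's sparsistency survives when each input function is evaluated at a single random point. Suppose there are $p$ functions, the FuSSO's design conditions hold, and every nonzero slope has norm at least $\rho$. Then the support can be narrowed to $p^{O(1/\rho^2)}$ candidates, and in general no amount of data leaves fewer than $p^{\Omega(1/\rho^2)}$. A well-identified support can be found in time $p^{O(1/\rho^2)}$. This exponent is optimal under the randomized exponential time hypothesis, although a second evaluation makes the problem polynomial. For $\gamma$-smooth functions on a randomly offset grid of $n$ points, the same results hold with exponent $n^{-4\gamma}/\rho^2$.

## 1 Introduction

Studies that record thousands of functions per subject can seldom measure each one often. The FuSSO of Oliva et al. [1] selects, from $p$ functions seen on a noisy grid of $n$ points, the $s$ functions on which a response depends linearly. Its experiments go down to five points per function. Its theorem, however, needs $n\to\infty$: with $N$ subjects, its conditions force the smallest nonzero slope norm to satisfy $\rho\gg s\sqrt{\log(N)/n}$.

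We ask what the same design conditions allow at every $n$, including $n=1$. Each grid is given a random offset, so that $n=1$ means one uniformly placed evaluation. For inputs of Sobolev smoothness $\gamma$, the answer depends on
$$\Gamma=n^{-4\gamma}/\rho^2 .$$

When $\Gamma$ is below a constant, the support can be recovered in polynomial time. When $\Gamma$ is above a larger constant, no method is sparsistent, whatever $N$ is. The critical margin is therefore $\rho\asymp n^{-2\gamma}$, with no dependence on $s$.

Our main contributions concern smaller margins. We give an estimator, the List-FuSSO, that returns $p^{O(\Gamma)}$ supports, one of which is correct. We construct $p^{\Omega(\Gamma)}$ models with different supports and identically distributed data. Finally, we show that time $p^{\Omega(\Gamma)}$ is needed even when a small sample determines the support.

| Evaluations of each function | Shortest list containing the support | Time to find a well-identified support |
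|---|---|---|
| One point, small $\rho$ | $p^{\Theta(1/\rho^2)}$ | $p^{\Theta(1/\rho^2)}$ |
| Offset grid, large $\Gamma$ | $p^{\Theta(\Gamma)}$ | $p^{\Theta(\Gamma)}$ |
| Offset grid, small $\Gamma$ | 1 | polynomial |
| Two independent points | 1 | polynomial |

The list bounds match when $s\gtrsim\Gamma^2\log p$ and $p\ge s^2$. The time lower bounds are conditional. Both lower bounds also hold on the fixed grid of [1].

## 2 Related Work

Guo, Li and Hsing [2] and Wu, Luo and Zhang [3] prove selection consistency for infinite-dimensional slopes, but with fully observed functions. For sparsely observed functions, Yao, Müller and Wang [4] pool evaluations across subjects, and Yan and Yao [5] obtain minimax prediction rates for one functional covariate. Both estimate the covariance from pairs of evaluations of the same curve. One evaluation supplies no pairs, and an offset grid supplies only certain lags.

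Our problem is thus one of errors in variables with unknown error covariance. Klepper and Leamer [6] describe the coefficients compatible with such data in low dimension. In high dimension, Loh and Wainwright [7] need the error covariance to be known or estimable. Rosenbaum and Tsybakov [8], Chen and Caramanis [9] and Sørensen et al. [10] give conditions under which selection succeeds without it. These are the closest precedents for our case of small $\Gamma$. We know of no earlier sharp count of the supports that remain possible once selection fails.

Sparse regression is hard for unfavorable designs [11, 12]. In our hard instances the true design satisfies an irrepresentable condition, and the difficulty comes from how it is sampled. Lists have appeared in regression as a defense against outliers [13].

We borrow several tools. The greedy step follows Tropp [14] and its block version [15]. Bounding a covering number by counting perceptron updates is an idea we take from Zhang [16], and we let the target move as in [17]. Random offsets are a standard device in numerical integration [18].

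## 3 Model

Let $\varphi_1=1$, $\varphi_{2q}=\sqrt2\cos(2\pi q\,\cdot)$ and $\varphi_{2q+1}=\sqrt2\sin(2\pi q\,\cdot)$. Put
$$\|f\|_\gamma^2=\sum_m\lambda_m^2\langle f,\varphi_m\rangle^2,\qquad \lambda_1=1,\quad\lambda_{2q}=\lambda_{2q+1}=(2q)^\gamma .$$
Unmarked norms are Euclidean or spectral. The $N$ subjects are independent copies of
$$Y=\sum_{j=1}^p\langle f_j,g_j\rangle+\xi_0,\qquad g_j=\sum_{m=1}^M\beta^*_{jm}\varphi_m ,$$
with independent noise $\xi_0\sim\mathcal N(0,\sigma^2)$. The support $S=\{j:\beta_j^*\ne0\}$ has size $s<p$.

For each subject and function, an independent offset $u_j\sim\mathrm{Unif}[0,1]$ is drawn. We observe $Y$, the offsets, and
$$y_{jl}=f_j(t_{jl})+\xi_{jl},\qquad t_{jl}=(l-u_j)/n,\qquad l=1,\dots,n,$$
with independent $\xi_{jl}\sim\mathcal N(0,\sigma_\xi^2)$. Setting $u_j=0$ gives the grid of [1].

Let $\alpha_j\in\mathbb R^M$ hold the first $M$ coefficients of $f_j$. Write $\Sigma=\mathbb E[\alpha\alpha^\top]$ and $b=\mathbb E[Y\alpha]=\Sigma\beta^*$, with subscripts denoting blocks. As in the FuSSO, we estimate the coefficients by $\tilde\alpha_{jm}=\frac1n\sum_ly_{jl}\varphi_m(t_{jl})$. Lemma 1 will show that
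$$\mathbb E[Y\tilde\alpha]=b,\qquad G:=\mathbb E[\tilde\alpha\tilde\alpha^\top]-\frac{\sigma_\xi^2}{n}I=\Sigma+D,\tag{1}$$
where $D$ is an unknown block diagonal matrix caused by aliasing. Let $\hat b$ and $\hat G$ be entrywise median-of-means estimates of $b$ and $G$.

If $D$ were zero, we could select greedily by correlation with the least squares residual. In general, the least squares fit $\beta$ on a set $T$ solves $G_{TT}\beta=b_T+e$, with the unknown correction $e=D_{TT}\beta$. Our estimator guesses this correction with the help of a few *hints*. A hint is a tuple $(t,j,m,\pm)$ with $t\le s$, $j\le p$ and $m\le M$.

Using the constants of Section 4.1, set
$$\chi=4C_{\max}/C_{\min},\qquad\tau=\delta C_{\min}\rho/16,\qquad\tau'=\tau/(2\sqrt M).$$
Given a sequence of hints, start from $T=\emptyset$ and $e=0$, and pad $e$ with zeros as $T$ grows. Round $t=1,\dots,s$ has three steps.

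1. **Close.** While some $j\notin T$ has $\|\hat G_{jT}\|>2C_{\max}/\sqrt s$, add it to $T$.
2. **Correct.** Put $B_j=\hat G_{jT}\hat G_{TT}^{-1}$ for $j\notin T$. For each hint $(t,j,m,\pm)$, add $\pm\tau's/\chi^2$ times row $m$ of $B_j$ to $e$.
3. **Select.** Put $\hat r_j=\hat b_j-B_j(\hat b_T+e)$ for $j\notin T$. Let $s\bar r^2$ be the sum of the $s$ largest values of $\|\hat r_j\|^2$, or of all of them if there are fewer. Add every $j$ with $\|\hat r_j\|>(1-\delta)\bar r+2\tau$.

A run returns $T$ when $|T|=s$. It is discarded if it overshoots, runs out of rounds, or meets an undefined operation. The **List-FuSSO** is the list $\mathcal L$ of sets returned over all sequences of at most $K=\lfloor C_1\Gamma\rfloor$ hints, where $C_1$ is a large constant.

To choose from the list, we use the unselected functions as instruments. Define
$$\operatorname{mis}(T)=\min_{h:\ \max_{j\in T}\|h_j\|\le\sqrt Q}\ \max_{j\notin T}\|b_j-\Sigma_{jT}h\|,\qquad\kappa=\min_{|T|=s,\ T\ne S}\operatorname{mis}(T).$$
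The misfit is the value of a convex program that involves no diagonal block of $\Sigma$, and $\operatorname{mis}(S)=0$. Let $\hat S$ minimize its plug-in version over $\mathcal L$.

The *separation* $\kappa$ is positive whenever $\Sigma_{I^cI}$ is injective for all $|I|\le2s$. For $p\ge4s$ this holds for almost every $\Sigma$, so one evaluation typically does identify the support.

**Extensions.** Proposition 2 below uses only the form of (1) and a bound on $D$. It therefore covers other unbiased measurements whose errors are uncorrelated across covariates. In particular, two independent uniform points per function give two conditionally independent estimates $\tilde\alpha,\tilde\alpha'$. The symmetrized product $\tilde\alpha\tilde\alpha'^\top$ then has mean $\Sigma$, as in [4, 5]. Hence $D=0$, and a single run without hints recovers $S$ at any margin, with the sample size of Theorem 1.

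## 4 Theory

We first show that one of the hint sequences leads to $S$. We then build a family of indistinguishable models, and finally encode satisfiability in that family.

### 4.1 Assumptions

Fix $M\ge1$, $\gamma>1/2$, $\delta\in(0,1)$ and positive $Q,C_{\min},C_{\max},\sigma,\sigma_\xi$. Constants $c,C$ depend only on these. They are treated as known, as are $s$ and $\rho$. A model is *admissible* if the following hold.

- **(A1)** $\mathbb E\|f_j\|_\gamma^4\le Q^2$ and $\|g_j\|_\gamma^2\le Q$ for all $j$, and $\|\beta_j^*\|\ge\rho$ for $j\in S$.
- **(A2)** $C_{\min}I\preceq\Sigma_{SS}\preceq C_{\max}I$, and $\Sigma_{jj}\preceq C_{\max}I$ for all $j$.
- **(A3)** $\|\Sigma_{jS}\Sigma_{SS}^{-1}\|\le(1-\delta)/\sqrt s$ for $j\notin S$.

These are population versions of the conditions in [1]. Fixing $M$ costs nothing relative to that paper, whose smoothness and eigenvalue conditions already imply $C_{\min}\le Q/\lambda_M^2$. We confine the slopes to the $M$ coefficients that the design conditions control. The inputs may be infinite dimensional.

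For the lower bounds, the constants must leave some room. We assume there is a $v$ with
$$4C_{\min}\le v\le C_{\max}/4,\qquad16v\sum_{m\le M}\lambda_m^2\le Q.\tag{2}$$

### 4.2 List Sparsistency

**Theorem 1.** *The list $\mathcal L$ has at most $p^{C\Gamma}$ members, and $\mathcal L$ and $\hat S$ are computable in time $p^{C\Gamma}\operatorname{poly}(N,n,p)$. If the model is admissible and $N\ge Cs^2\rho^{-2}\log p$, then with probability at least $1-1/p$:*

*(a) $S\in\mathcal L$;*

*(b) $\mathcal L=\{S\}$ if $\Gamma\le c$;*

*(c) $\hat S=S$ if $\kappa>0$ and also $N\ge Cs^2\kappa^{-2}\log p$.*

#### 4.2.1 Lemmata

All lemmas are proved in the Supplemental Materials.

**Lemma 1.** *Equation (1) holds with $D$ block diagonal and $0\preceq D\preceq Cn^{-2\gamma}I$.*

**Lemma 2.** *If $\zeta\le1$ and $N\ge C\zeta^{-2}\log p$, then with probability at least $1-1/p$,*
$$\|\hat G_{jj'}-G_{jj'}\|\le\zeta,\qquad\|\hat b_j-b_j\|\le s\zeta\qquad\text{for all }j,j'.\tag{3}$$

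#### 4.2.2 Proof of Theorem 1

For $T\subseteq S$, let $\beta^{(T)}$ be $\Sigma_{TT}^{-1}b_T$ padded with zeros. It minimizes $(\beta^*-\beta)^\top\Sigma(\beta^*-\beta)$ over vectors supported on $T$. Call the minimum $\mathcal E(T)$, and put $r=\Sigma(\beta^*-\beta^{(T)})$. Then $r_T=0$ and
$$C_{\min}\|\beta^*-\beta^{(T)}\|^2\le\mathcal E(T)\le C_{\max}Qs.\tag{4}$$

**Proposition 1.** *Suppose $T\subsetneq S$ and $\|\hat r_j-r_j\|\le\tau$ for all $j\notin T$. Then the Select step adds a nonempty set $J\subseteq S$, and $\mathcal E(T\cup J)\le(1-\delta/\chi)\mathcal E(T)$.*

*Proof.* Let $R=S\setminus T$, and let $\vartheta=(1-\delta)\bar r+2\tau$ be the threshold. For $j\notin S$ we have $r_j=\Sigma_{jS}\Sigma_{SS}^{-1}r_S$. By (A3),
$$\|\hat r_j\|\le(1-\delta)\|r_R\|/\sqrt s+\tau\le(1-\delta)(\bar r+\tau)+\tau\le\vartheta .$$
Thus $J\subseteq R$. By (A1) and (A2), $\|r_R\|\ge C_{\min}\rho\sqrt{|R|}$, so
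$$\|\hat r_R-r_R\|\le\tau\sqrt{|R|}\le\tfrac{\delta}{16}\|r_R\|.\tag{5}$$

We claim that $\|\hat r_J\|^2\ge\frac\delta2\|\hat r_R\|^2$. If $\bar r\ge4\tau/\delta$, then $\vartheta\le(1-\delta/2)\bar r$, and
$$\|\hat r_J\|^2\ge s\bar r^2-s\vartheta^2\ge\tfrac\delta2s\bar r^2\ge\tfrac\delta2\|\hat r_R\|^2.$$
Otherwise $\vartheta\le4\tau/\delta=C_{\min}\rho/4$. Then $\|\hat r_R\|\ge2\vartheta\sqrt{|R|}$ by (5), and $\|\hat r_J\|^2\ge\|\hat r_R\|^2-|R|\vartheta^2\ge\frac34\|\hat r_R\|^2$.

The claim and (5) give
$$\|r_J\|\ge\big(\sqrt{\delta/2}-\delta/8\big)\|r_R\|\ge\tfrac12\sqrt\delta\,\|r_R\|>0.$$
Adding $r_J/C_{\max}$ to $\beta^{(T)}$ lowers the quadratic objective by at least $\|r_J\|^2/C_{\max}$. Since $\mathcal E(T)=r_S^\top\Sigma_{SS}^{-1}r_S\le\|r_R\|^2/C_{\min}$, the result follows. ∎

**Proposition 2.** *Suppose $G=\Sigma+D$ with $D$ block diagonal and $0\preceq D\preceq\omega I$. If (3) holds with $\zeta\le c\rho/s$, then some sequence of at most $C\omega^2/\rho^2$ hints returns $S$.*

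*Proof.* We choose the hints round by round, keeping $T\subseteq S$.

*The Close step.* For $j\notin S$, (A2) and (A3) give $\|\Sigma_{jT}\|\le\|\Sigma_{jS}\|\le C_{\max}/\sqrt s$. The estimation error is at most $\zeta\sqrt s\le C_{\max}/\sqrt s$, so no such $j$ is added. Moreover $\hat G_{TT}\succeq(C_{\min}-s\zeta)I\succeq\frac12C_{\min}I$. After this step, therefore,
$$\|B_j\|\le\chi/\sqrt s\quad\text{for every }j\notin T,\text{ including those in }S.\tag{6}$$

*The target.* Put $e^*=D\beta^{(T)}$, which is supported on $T$. Let $z_j=(\hat b-b)_j-(\hat G-G)_{jT}\beta^{(T)}$. By (3) and (4), $\|z_j\|\le Cs\zeta$. Since $G_{TT}\beta^{(T)}=b_T+e^*$, we have for $j\notin T$
$$\hat r_j-r_j=z_j-B_jz_T-B_j(e-e^*).\tag{7}$$
By (6), $\|z_j-B_jz_T\|\le Cs\zeta\le\tau/2$.

*The Correct step.* As long as some coordinate of some $B_j(e-e^*)$ exceeds $\tau'$ in absolute value, issue the hint naming that coordinate, with the opposite sign. By (6), this lowers $\|e-e^*\|^2$ by at least
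$$2\,\frac{\tau's}{\chi^2}\,\tau'-\Big(\frac{\tau's}{\chi^2}\Big)^2\frac{\chi^2}{s}=\frac{\tau'^2s}{\chi^2}.\tag{8}$$
So the process stops, and then (7) gives $\|\hat r_j-r_j\|\le\tau$. Proposition 1 now applies in every round, and the run returns $S$.

*Counting the hints.* Let $T_t$ and $e_t^*$ be the set and target during the Correct step of round $t$, with $e_0^*=0$. Enlarging $T$ cannot increase $\mathcal E$. Hence Proposition 1 and (4) give
$$\|\beta^*-\beta^{(T_t)}\|\le C\sqrt s\,(1-\delta/\chi)^{(t-1)/2}.$$
The target therefore travels a total distance
$$\Delta=\sum_t\|e_t^*-e_{t-1}^*\|\le C\omega\sqrt s .$$
The distance $\|e-e^*\|$ starts at zero and grows only when the target moves, so it never exceeds $\Delta$. A move of length $d$ raises its square by at most $2\Delta d$, for a total of at most $2\Delta^2$. By (8), there are at most $2\Delta^2\chi^2/(\tau'^2s)\le C\omega^2/\rho^2$ hints. ∎

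Part (a) of the theorem follows from Lemmas 1 and 2 and Proposition 2. There are at most $(2Msp+1)^K\le p^{C\Gamma}$ runs, each taking polynomial time. If $\Gamma<1/C_1$ there is only one run, which gives (b). Under (3), every plug-in misfit is within $(1+\sqrt Q)s\zeta$ of the true one. Taking $\zeta=c\min(\rho,\kappa)/s$ gives (c). ∎

### 4.3 The List Cannot Be Shortened

**Theorem 2.** *Assume (2), and let $k$ be an integer with $1\le k\le c\Gamma$. There are admissible Gaussian models with distinct supports whose data have exactly the same law. Their number is at least:*

*(a) two, if $s\ge8$ and $p\ge2s$;*

*(b) $p^{k/3}$, if $s\ge Ck^2\log p$ and $p\ge s^2$.*

*The laws agree conditionally on any values of the offsets.*

In case (a), every selector fails with probability at least $1/2$ on one of the models, for every $N$. In case (b), suppose a list contains $S$ with probability at least $1/2$ under every model. Summing over the models shows that its expected length is at least $p^{k/3}/2$.

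#### 4.3.1 Lemmata

Call a word $w\in\{\pm1\}^L$ *balanced* if its entries sum to zero.

**Lemma 3.** *Let $0<\mu\le1$ and $\ell\ge1$, and let $L\ge C\ell/\mu^2$ be even. There are balanced words $w(\psi)$, indexed by $\psi\in\{\pm1\}^\ell$, such that $w(\psi)$ begins with $(1,\psi)$ and distinct words satisfy $|\langle w,w'\rangle|\le\mu L$. A random construction succeeds with probability at least $0.99$.*

#### 4.3.2 Proof of Theorem 2

The grid cannot distinguish variance at frequency zero from variance at a multiple of $n$. This lets us change a slope by a relative amount of order $n^{-2\gamma}$ unnoticed. We coordinate many such changes so that they cancel the effect of a whole block of other functions.

Take $k,L$ with $2kL\le s\le4kL$, and put
$$a=4^{-\gamma}\sqrt Q,\qquad\varepsilon=\frac{(2Mn)^{-2\gamma}}{16},\qquad\theta=\frac{\rho}{a\varepsilon},\qquad\mu=\frac{1-\delta}{20\sqrt k}.$$
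The hypothesis $k\le c\Gamma$ ensures $\theta\le\mu$. Let $\mathcal W_1,\dots,\mathcal W_k$ be sets of balanced words, with $|\langle w,w'\rangle|\le\mu L$ for distinct words in the same set. We define a model for each $x=(x_1,\dots,x_k)\in\prod_i\mathcal W_i$.

Each function $j$ receives a Gaussian score $X_j$ and a slope $g_j=\beta_j\varphi_1$. Below, all entries of $U,V,W$ are independent standard normals. *Part* $i$ consists of two kinds of functions.

- There are $L$ *anchors*, with slopes $a(1-\varepsilon x_{il})$ and scores
$$A_{il}=\theta U_{il}+\sqrt{\frac{1-\theta^2}{1-\varepsilon x_{il}}}\;V_{il},\qquad l\le L.$$
- For each $w\in\mathcal W_i$ there is a *block* of $L$ functions. Their slopes are $\rho$ if $w=x_i$ and zero otherwise. Their scores are
$$P_{iwl}=\frac{\langle w,U_i\rangle}{L}+W_{iwl}-\frac1L\sum_{l'}W_{iwl'},\qquad l\le L.$$

All remaining functions have independent standard normal scores. A fixed set of $s-2kL$ of them have slope $a$, and the rest have slope zero.

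Different parts are independent, distinct anchors are uncorrelated, and each block has identity covariance. The other covariances are
$$\operatorname{Var}A_{il}=\frac{1-\theta^2\varepsilon x_{il}}{1-\varepsilon x_{il}},\qquad\operatorname{Cov}(A_{il},P_{iwl'})=\frac{\theta w_l}{L},\qquad\operatorname{Cov}(P_{iwl},P_{iw'l'})=\frac{\langle w,w'\rangle}{L^2}\quad(w\ne w').\tag{9}$$
In particular, $d_j:=1+2\varepsilon-\operatorname{Var}X_j$ lies in $[0,4\varepsilon]$. With further independent standard normals $Z_{jm},Z_j',Z_j''$, set
$$\frac{f_j(t)}{\sqrt v}=X_j+\sum_{m=2}^MZ_{jm}\varphi_m(t)+\sqrt{d_j}\,\big(Z_j'\cos2\pi Mnt+Z_j''\sin2\pi Mnt\big).\tag{10}$$

**Proposition 3.** *These models are admissible, their supports are distinct, and the law of the data does not depend on $x$.*

*Proof.* The support determines $x$ through its blocks. All nonzero slopes lie in $[\rho,\sqrt Q]$. By (2), $\mathbb E\|f_j\|_\gamma^2\le2v\sum_{m\le M}\lambda_m^2\le Q/8$. Centered Gaussian elements satisfy $\mathbb E\|f\|_\gamma^4\le3(\mathbb E\|f\|_\gamma^2)^2$, so (A1) holds.

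By (9), $\|\Sigma_{SS}/v-I\|\le2\varepsilon+\theta\le1/2$, and $\Sigma_{jj}=vI$ for $j\notin S$. This gives (A2). For $j\notin S$, (9) also gives
$$\|\Sigma_{jS}\Sigma_{SS}^{-1}\|\le2\sqrt{(\theta^2+\mu^2)/L}\le(1-\delta)/\sqrt s,$$
which is (A3).

On a grid with any offset, the last term of (10) is a constant $E_j\sim\mathcal N(0,d_j)$, independent of the scores and across $j$. Put $\Lambda=\sum_j\beta_jX_j$, so that $Y=\sqrt v\Lambda+\xi_0$. The law of the data is then determined by the covariance of the Gaussian vector $(X+E,\Lambda)$.

Every $X_j+E_j$ has variance $1+2\varepsilon$, and the off-diagonal entries in (9) do not involve $x$. Using balance and $\rho=a\varepsilon\theta$, we find
$$\begin{aligned}
\operatorname{Cov}(A_{il},\Lambda)&=a(1-\theta^2\varepsilon x_{il})+\rho\theta x_{il}=a,\\
\operatorname{Cov}(P_{iwl},\Lambda)&=(\rho-a\varepsilon\theta)\langle w,x_i\rangle/L=0,\\
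\operatorname{Var}\Lambda&=\textstyle\sum_j\beta_j\operatorname{Cov}(X_j,\Lambda)=a^2(s-kL).
\end{aligned}$$
The remaining functions have $\operatorname{Cov}(X_j,\Lambda)=\beta_j$. None of these quantities depends on $x$. ∎

For (a), take $k=1$, $L=4\lfloor s/8\rfloor$ and two orthogonal balanced words. This uses $s+L\le p$ functions.

For (b), take $L=2\lfloor s/(4k)\rfloor$ and $\ell=\lfloor\log_2(p/s)\rfloor$. Lemma 3 applies because $s\ge Ck^2\log p$. Use its $2^\ell$ words in every part. This needs at most $s2^\ell\le p$ functions and yields $2^{k\ell}\ge(\sqrt p/2)^k\ge p^{k/3}$ models. ∎

### 4.4 The Search Cannot Be Shortened

In the *separated problem*, an algorithm is given $s$ and $\rho$ and may draw as many subjects as its time allows. It must return $S$ with probability at least $2/3$ for every admissible model with $\kappa\ge c_0\rho^2/s^4$, where $c_0$ is a small constant. Theorem 1 solves this problem with $\operatorname{poly}(s/\rho)\log p$ subjects.

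The randomized exponential time hypothesis (rETH) says that, for some $\epsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\epsilon\nu})$.

**Theorem 3.** *Assume (2).*

*(a) Under rETH there is $c>0$ such that, for every fixed $n$ and $\rho$ with $\Gamma\ge1/c$, the separated problem cannot be solved in time $O(p^{c\Gamma})$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, for no fixed $n$ can it be solved in time $\operatorname{poly}(p,1/\rho)$.*

We use two published facts about 3-CNF formulas with at most one satisfying assignment.

- Under rETH there are $\epsilon_0,d_0>0$ such that satisfiability of such formulas, with $\nu$ variables and at most $d_0\nu$ clauses, cannot be decided in randomized time $O(2^{\epsilon_0\nu})$. This combines the isolation lemma of [19] with the sparsification lemma of [20].
- A randomized polynomial-time algorithm that finds the satisfying assignments of such formulas implies $\mathrm{NP}=\mathrm{RP}$ [21].

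#### 4.4.1 Proof of Theorem 3

Let $\Phi$ be such a formula. Following a standard pattern, split its clauses into $k$ groups, each involving at most $\ell$ variables. Let $\mathcal W_i$ consist of the words $w(\psi)$ from Lemma 3, where $\psi$ ranges over the satisfying assignments of group $i$, padded with ones. Take $L=O(k\ell)$ and $s=2kL$.

For each variable, *link* the positions $(i,l)$ at which it occurs in a chain. Satisfying assignments of $\Phi$ then correspond bijectively to those $x\in\prod_i\mathcal W_i$ whose linked entries agree.

Suppose $\Phi$ is satisfiable, and take the model of Proposition 3 for the corresponding $x$. Put
$$\tilde V_{il}=V_{il}\sqrt{(1-\varepsilon x_{il})/(1-\theta^2)}.$$
It has covariance one with $A_{il}$ and is uncorrelated with every other score defined so far. We use the following *probes*.

| Probe | Covariance with $\Lambda$ |
|---|---|
| $U_{il}$, for all $i,l$ | $\theta a(1-\varepsilon x_{il})+\rho x_{il}=\theta a$ |
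| $\tilde V_{i1}$, for all $i$ | $a(1-\varepsilon)$ |
| $\tilde V_{il}-\tilde V_{i'l'}$, for each link | $0$ |

There are at most $s$ probes, each of variance at most 3. Let $\eta=c'\rho/s^2$ with $c'$ small. For each probe $\Pi$, add $s+1$ *check* functions of the form (10), with slope zero and score $\eta\Pi+W'$. The vector of the $W'$ is an independent Gaussian, chosen so that the check scores jointly have identity covariance. This is possible because $3s(s+1)\eta^2\le1$.

A check satisfies $\|\Sigma_{jS}\Sigma_{SS}^{-1}\|\le2\sqrt2\,\eta$, so the model remains admissible. Its covariances with the other scores and with $\Lambda$ do not involve $x$. Hence the law of the data can be written down from $\Phi$ without solving it.

**Proposition 4.** *If $\Phi$ has exactly one satisfying assignment, then $\kappa\ge v\eta^2$.*

*Proof.* Suppose $|T|=s$ and that $h$ attains $\operatorname{mis}(T)<v\eta^2$. We show $T=S$. Keep only the first coordinate of each $h_j$, and set $h_j=0$ outside $T$. Let $h_{il}$ be the coefficient of anchor $(i,l)$, and let $\bar h_{iw}$ be the mean coefficient in block $(i,w)$.

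Every probe has a check outside $T$, and checks are mutually uncorrelated. Their residuals give
$$\Big|\theta(h_{il}-a)+\sum_w\bar h_{iw}w_l\Big|\le\eta,\qquad|h_{i1}-a(1-\varepsilon)|\le\eta,\qquad|h_{il}-h_{i'l'}|\le\eta\ \text{ on links}.\tag{11}$$

Call a block *complete* if it is contained in $T$. If block $(i,w)$ is incomplete, consider a member outside $T$. Its covariance with $\Lambda$ is zero. By (9) and balance, its covariance with $\sum_jh_jX_j$ is
$$\frac1L\sum_lw_l\Big(\theta(h_{il}-a)+\sum_{w'}\bar h_{iw'}w'_l\Big)-\bar h_{iw},$$
up to a contribution of at most $s\eta\sqrt Q$ from checks in $T$. Its residual and (11) therefore give $|\bar h_{iw}|\le Cs\eta$. At most $s$ blocks meet $T$, so incomplete blocks contribute at most $Cs^2\eta$ to the sum in (11).

Put $\hat x_{il}=(a-h_{il})/(a\varepsilon)$. For $c'$ small, (11) becomes
$$\Big|\hat x_{il}-\frac1\rho\sum_{w\text{ complete}}\bar h_{iw}w_l\Big|\le0.1,\qquad|\hat x_{i1}-1|\le0.1,\qquad|\hat x_{il}-\hat x_{i'l'}|\le0.1\ \text{ on links}.$$
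An anchor outside $T$ has $\hat x_{il}=1/\varepsilon\ge16$. So in every part, $T$ contains the first anchor and at least one complete block. There are two cases.

- If the part has two or more complete blocks, it has at least $2L+1$ members in $T$.
- If it has exactly one complete block $w$, then $w_1=1$ gives $|\bar h_{iw}/\rho-1|\le0.2$. Hence $|\hat x_{il}-w_l|\le0.3$ for all $l$. All its anchors then lie in $T$, giving at least $2L$ members.

Since $|T|=2kL$, the second case holds in every part, and $T$ contains nothing else. Linked entries of the chosen words differ by at most $0.7$, so they are equal. These words encode a satisfying assignment, and uniqueness gives $T=S$. ∎

Now take any algorithm for the separated problem, where $c_0=vc'^2$. Simulate subjects from the explicit Gaussian law, run the algorithm for its allotted time, and read an assignment from the blocks it selects. Answer "satisfiable" only if that assignment satisfies $\Phi$. If any step fails, answer "unsatisfiable".

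This procedure never accepts an unsatisfiable formula. By Proposition 4, it finds a unique solution with probability above $0.6$, which repetition amplifies. Each observed coordinate has a bounded density, so the digits the algorithm reads can be simulated with polynomial overhead and negligible error.

For (a), let $k\asymp\Gamma$ be the largest integer with $\theta\le\mu$, and take $\ell=3\lceil d_0\nu/k\rceil$. For large $\nu$,
$$p\le s2^\ell+s(s+1)\le2^{4d_0\nu/k}.$$
An $O(p^{c\Gamma})$ algorithm would decide $\Phi$ in time $p^{O(1+c\Gamma)}=2^{O(cd_0\nu)}$, using $\Gamma\ge1/c$. For small $c$ this contradicts the first fact.

For (b), put one clause in each group and take $\ell=3$ and $\rho=a\varepsilon\mu$. Then $p$ and $1/\rho$ are polynomial in the size of $\Phi$, and the second fact applies. ∎

## 5 Examples

### 5.1 Bounded Inputs

In [1] every input lies in the Sobolev ellipsoid, which excludes Gaussians. Non-Gaussianity often restores identification under measurement error [22]. Here it does not: *for $n=1$ and $M\ge5$, the counts in Theorem 2 are attained with $\|f_j\|_\gamma^2\le Q$ almost surely.*

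Replace all standard normals in the inputs by independent random signs, delete the last term of (10), and take $\theta=\rho/a\le\mu$. Redefine anchor $(i,l)$ as
$$\frac{f(t)}{\sqrt v}=(V_{il}+\theta U_{il})\varphi_2(t)+(V_{il}-\theta U_{il})\varphi_4(t)+2\cos(2\pi qt+\phi)+\sum_{m\le M,\ m\ne2,4}Z_m\varphi_m(t),$$
with its own uniform phase $\phi$ and signs $Z_m$. If $x_{il}=1$, take $q=1$ and slope $a\varphi_4$. If $x_{il}=-1$, take $q=2$ and slope $a\varphi_2$.

This anchor contributes $\sqrt v\,a(V_{il}-\theta x_{il}U_{il})$ to $Y$, and the active block contributes $\sqrt v\,\rho\langle x_i,U_i\rangle$. The $U$ terms cancel, so $Y$ involves neither $x$ nor the phases. At a single point, $\cos(2\pi qt+\phi)$ has the same law for both values of $q$. Hence the law of the data does not depend on $x$.

Every coefficient is at most $4\sqrt v$ in absolute value, so (2) gives the ellipsoid bound. At $\theta=0$, the matrix $\Sigma_{SS}/v$ is a direct sum of blocks $(1)$, $(2)$ and $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Restoring $\theta$ changes it by at most $2\theta^2+\sqrt2\theta<0.08$ in norm, so its spectrum stays in $[1/4,3]$ and (A2) holds. The left side of (A3) is at most $4\sqrt{(2\theta^2+\mu^2)/L}\le(1-\delta)/\sqrt s$.

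### 5.2 The Usual Irrepresentable Condition

Theorem 1 depends on the particular form of (A3) used in [1]. Suppose we replace it by the familiar row-sum condition
$$\sum_{j'\in S}\|(\Sigma_{jS}\Sigma_{SS}^{-1})_{j'}\|\le1-\delta .$$
*Then, once $\Gamma\ge C$, $s\ge8$ and $p\ge2s$, there are $2^{\lfloor s/8\rfloor}$ indistinguishable supports.*

Use the Gaussian construction with $L=4$, $k=\lfloor s/8\rfloor$ and two orthogonal balanced words per part. Require only $\theta\le(1-\delta)/20$. The proof of Proposition 3 is unchanged except for (A3). A null function's regression row has norm at most $\theta$ and at most eight nonzero entries, so its absolute sum is at most $\sqrt8\,\theta\le1-\delta$.

At a small fixed margin, then, the FuSSO's condition gives a polynomial list, while the row-sum condition allows one that is exponential in $s$.

## 6 Conclusion

On a randomly offset grid, the FuSSO's design conditions permit sparsistency down to margins of order $n^{-2\gamma}$ and no further. Below that level, both the number of possible supports and the time needed to find an identified one are $p^{\Theta(n^{-4\gamma}/\rho^2)}$. Under rETH, one evaluation per function therefore allows polynomial-time selection of a well-identified support at each fixed margin, but no single polynomial covers all margins.

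We have not optimized the factor $s^2$ in the sample size, nor determined the list size when $s$ is small relative to $\Gamma^2\log p$. The time lower bound, and the list lower bound for $n>1$, are proved with Gaussian rather than bounded inputs.

## Supplemental Materials

**Proof of Lemma 1.** Fix a unit vector $z\in\mathbb R^M$, and let $F=f_j\sum_{m\le M}z_m\varphi_m$. Each complex Fourier coefficient $\hat F(q)$ is a bounded combination of the $\hat f_j(q')$ with $|q-q'|\le M$. Hence $\sum_q|q|^{2\gamma}|\hat F(q)|^2\le C\|f_j\|_\gamma^2$. Since $\gamma>1/2$, the Fourier series converges absolutely, and
$$\frac1n\sum_{l=1}^nF(t_{jl})-z^\top\alpha_j=\sum_{q\ne0}\hat F(qn)\,e^{-2\pi\mathrm iqu_j}.$$
Given $f_j$, the right side has mean zero and variance
$$\sum_{q\ne0}|\hat F(qn)|^2\le Cn^{-2\gamma}\|f_j\|_\gamma^2 .$$
Let $D_{jj}$ be the covariance of this aliasing error. By (A1), $0\preceq D_{jj}\preceq Cn^{-2\gamma}I$.

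The measurement noise is uncorrelated with the aliasing error. Its contribution to the covariance of $\tilde\alpha_{jm}$ and $\tilde\alpha_{jm'}$ is
$$\frac{\sigma_\xi^2}{n^2}\sum_l\mathbb E[\varphi_m(t_{jl})\varphi_{m'}(t_{jl})]=\frac{\sigma_\xi^2}{n}\,\mathbb I\{m=m'\}.$$
Given all the functions and $Y$, the errors $\tilde\alpha_j-\alpha_j$ are centered and independent across $j$. This proves (1). ∎

**Proof of Lemma 2.** Since $\|f\|_\infty\le C\|f\|_\gamma$, (A1) gives $\mathbb E\tilde\alpha_{jm}^4\le C$ and $\mathbb EY^4\le Cs^4$. So each product $\tilde\alpha_{jm}\tilde\alpha_{j'm'}$ or $Y\tilde\alpha_{jm}/s$ has variance at most $C$.

Split the subjects into $H=\lceil8\log(2M^2p^3)\rceil$ batches of equal size. By Chebyshev's inequality, a batch mean errs by more than $\zeta/M$ with probability at most $1/4$. By Hoeffding's inequality, the median of the batch means does so with probability at most $e^{-H/8}$. A union bound over at most $2M^2p^2$ entries gives (3). ∎

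**Proof of Lemma 3.** Let $w^0(\psi)\in\{\pm1\}^{L/2}$ consist of $(1,\psi)$ followed by independent random signs. Put $w(\psi)=(w^0(\psi),-w^0(\psi))$, which is balanced.

For $\psi\ne\psi'$, the prefixes contribute at most $\ell+1\le\mu L/4$ in absolute value to $\langle w^0(\psi),w^0(\psi')\rangle$. The remainder is a sum of at most $L/2$ independent signs. It exceeds $\mu L/4$ in absolute value with probability at most $2e^{-\mu^2L/16}$. Outside this event, $|\langle w(\psi),w(\psi')\rangle|\le\mu L$. A union bound over at most $4^\ell$ pairs completes the proof. ∎
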